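# The Speed Limit of Discrete Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a Discrete Flow Matching (DFM) model can approach its target when its factorized velocity is bounded by $R$. Existing analyses bound the velocity by stopping the mixture path early, at a total variation cost of $de^{-R}$ for sequences of length $d$. We prove that for every full-support product source $\mu$ and every target $P$, some velocity bounded by $R$ generates a law $\hat P\ge P^{1-\eta}\mu^{\eta}$, where $\eta\le e^{-R}$. Hence $\mathrm{KL}(P\|\hat P)\le e^{-R}\,\mathrm{KL}(P\|\mu)$, with no further dependence on sequence length or vocabulary size. We find the optimal $\eta$ for every such source and every $R$. We then show that mixture paths can require an exponentially larger bound, under any schedule and any velocity that generates them. Finally, we give an explicit sampler that attains the limit up to an additive $\log\log M+O(1)$ in $R$ for the uniform source on $M$ tokens. The main tool is a sharp hypercontractive inequality for a discrete Bellman equation.

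**Keywords:** Discrete Flow Matching, Bounded Velocities, Approximation Error, Hypercontractivity

## 1 Introduction

We give a sharp approximation theory for Discrete Flow Matching with bounded velocities. DFM [4, 8] generates a sequence of $d$ tokens from a vocabulary of size $M$ by running a continuous-time Markov chain from a simple source. In practice the velocity of this chain is factorized, so each jump changes one token.

Su et al. [21] analyze such models under a uniform bound $M_u$ on the learned velocity. Their distribution error carries a factor $\exp(M_u)$. They clip the time interval because the mixture path is singular at its endpoint, and then treat $M_u$ as a constant. Later work accounts for the clipping error [18, 22]. Expressed through a velocity bound $R=M_u$, the estimate is $de^{-R}$, so the "constant" has to grow like $\log d$.

That estimate concerns one particular path, and it leaves the hypothesis itself unexamined. Which distributions can a factorized velocity bounded by $R$ generate at all? Must $R$ grow with the sequence length or the vocabulary? Does the mixture path make good use of it? The answers set an error floor that no architecture or sample size can lower. To our knowledge, these questions have not been studied.

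**Contributions.** We answer them with three results.

- **Exact Speed Limit.** The best velocity bounded by $R$ contracts $\mathrm{KL}(P\|\mu)$ by a factor $\eta_R\le e^{-R}$, whose worst-case value we compute exactly (Theorem 3.1). For the uniform source and targets with $\mathrm{KL}(P\|\mu)\le K$, the bound needed for total variation error $\epsilon$ is $\log(\min\{K,d\}/\epsilon)+O(1)$ (Corollary 3.3). Targets with density bounded above and below can be generated exactly, with a bound doubly logarithmic in the maximal density (Theorem 3.4).
- **Exponential Suboptimality of Mixture Paths.** For targets $P\le B\mu$ and fixed accuracy, mixture paths need $R=\Theta(\log B)$ in the worst case, whereas $\log\log B+O(1)$ suffices (Theorem 4.1). The lower bound allows any schedule, any clipping, any generating velocity and any surrogate target.
- **An Explicit Near-Optimal Sampler.** We build a bounded velocity from an ordinary masked denoiser and bound its error when the denoiser is inexact (Theorem 5.1).

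**Organization.** Section 2 fixes the setting. Sections 3, 4 and 5 present the three results. Sections 6 and 7 discuss limitations and conclude. Appendix A covers related work, and Appendices B–E contain the proofs.

**Notation.** We write $\nu(g)=\sum_x\nu(x)g(x)$ and $\mathrm{Ent}_\nu(F)=\nu(F\log F)-\nu(F)\log\nu(F)$. Norms $\|g\|_q=\mu(g^q)^{1/q}$ refer to the source. Inequalities between measures are pointwise. The sequence $x^{i\to a}$ is $x$ with its $i$-th token replaced by $a$, and $g^{*i}(x)=\max_a g(x^{i\to a})$. Logarithms are natural.

## 2 Preliminaries

**Source and Target.** Let $\mathcal S=[M]^d$ with $M\ge2$. The target $P$ is any law on $\mathcal S$. The source is a product $\mu=\mu_1\otimes\dots\otimes\mu_d$ with
$$\alpha:=\min_{i,a}\mu_i(a)>0 .$$
For the uniform source, $\alpha=1/M$.

**Factorized Velocities.** For $a\ne x^i$, the number $u^i_t(a,x)\ge0$ is the rate of the jump $x\to x^{i\to a}$. It is measurable in $t$. The diagonal entry is $u_t^i(x^i,x)=-\sum_{a\ne x^i}u^i_t(a,x)$. The law $p_t$ of the chain solves the Kolmogorov equation with $p_0=\mu$.

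**Bounded Velocities.** As in [21], a velocity on $[0,1]$ is *bounded by $R$* if all its entries satisfy $|u_t^i(a,x)|\le R$. Equivalently, each token changes at total rate at most $R$. We rescale time throughout, so that **each token changes at rate at most one during $[0,R]$**. Let $\mathcal G_R$ be the set of terminal laws $p_R$ of such velocities.

**Mixture Paths.** Let $N_s$ be the kernel that resamples each token $i$ from $\mu_i$, independently with probability $s$. The mixture path with independent endpoints is $p_t=N_{1-\kappa_t}P$. If $Z\sim P$ is the clean sequence, the standard velocity is
$$u_t^i(a,x)=\frac{\dot\kappa_t}{1-\kappa_t}\Pr(Z^i=a\mid X_t=x),\qquad a\ne x^i. \tag{2.1}$$
The schedule $\kappa_t=1-e^{-t}$ keeps each token's rate at most one. This gives the early stopping bound (compare [22, Theorem 4]):
$$N_{e^{-R}}P\in\mathcal G_R,\qquad \mathrm{TV}(P,N_{e^{-R}}P)\le de^{-R}. \tag{2.2}$$

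## 3 Approximation Error for Bounded Velocities

Our main result says that a bounded velocity can always dominate a geometric interpolation between source and target. The weight on the source decays exponentially in $R$.

**Theorem 3.1 (Speed Limit).** *For $R>0$, let*
$$\eta_R:=\frac{\log(1-\alpha e^{-R})}{\log(1-\alpha)}\le e^{-R}.$$
*For every target $P$, there is $\hat P\in\mathcal G_R$ with*
$$\hat P(x)\ge P(x)^{1-\eta_R}\mu(x)^{\eta_R}\quad\text{for all }x\in\mathcal S. \tag{3.1}$$
*Consequently,*
$$\mathrm{KL}(P\|\hat P)\le\eta_R\,\mathrm{KL}(P\|\mu),\qquad \mathrm{TV}(P,\hat P)\le1-\exp\Big(-\eta_R\,\mathbb E_P\log_+\frac P\mu\Big). \tag{3.2}$$
*For every source and every $R$, there is a target $P\neq\mu$ for which no law in $\mathcal G_R$ improves either bound in (3.2).*

*Proof.* See Appendix C.1. ∎

**Remark 3.1 (Comparison with Shearer's Inequality).** Give each token a rate-one Poisson clock, and allow it to change only when the clock rings. Each token is then stuck for the whole run with probability $e^{-R}$. A controller told the stuck set in advance could resample the other tokens from $P$, conditionally on the stuck ones. Shearer's inequality [5] would bound its error by $e^{-R}\mathrm{KL}(P\|\mu)$. A Markov chain learns which tokens are stuck only when the run ends. Theorem 3.1 achieves the same guarantee without this foresight.

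The theorem follows by duality from a functional inequality. For $g:\mathcal S\to\mathbb R$, let $Q_tg=v_t$ solve the Bellman equation
$$\partial_tv_t=\sum_{i=1}^d\big(v_t^{*i}-v_t\big),\qquad v_0=g. \tag{3.3}$$
The right side is globally Lipschitz in $v_t$, so there is a unique $C^1$ solution.

**Theorem 3.2 (Hypercontractivity).** *For every $g\ge0$ and $R>0$,*
$$\mu(Q_Rg)\ge\|g\|_{1/\eta_R}.$$

*Proof.* See Appendix B. ∎

**Remark 3.2 (Isoperimetry).** Taking $g=\mathbf 1_A$ shows that a bounded velocity can end in any set $A$ with probability at least $\mu(A)^{\eta_R}$. On the uniform Boolean cube, subcubes give equality for every $R$. Differentiating at $R=0$ recovers Harper's edge-isoperimetric inequality $|\partial A|\ge|A|\log_2(2^d/|A|)$ [11].

**Corollary 3.3 (Minimax Velocity Bound).** *Let $\mu$ be uniform, $K\ge1$ and $0<\epsilon\le1/2$. Let $R^*$ be the infimum of all $R$ such that every $P$ with $\mathrm{KL}(P\|\mu)\le K$ is within total variation $\epsilon$ of $\mathcal G_R$. For all $M$ and $d$,*
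$$\log\frac{\min\{K,d\}}{12\epsilon}\le R^*\le\log\frac{2\min\{K,d\}}{\epsilon}.$$

*Proof.* See Appendix C.2. ∎

Because (3.1) is pointwise, it also lets us remove the error entirely.

**Theorem 3.4 (Exact Generation).** *If $b\mu\le P\le B\mu$ with $0<b<1<B$, then $P\in\mathcal G_R$ for*
$$R=\log\Big(1+\frac{\log B}{b}\Big)+\log\frac1\alpha .$$
*Neither term can be dropped. For the uniform source:*

1. *If $b\le1/2$ and $B=2^k$ with $k\in[d]$, some such target requires $R\ge\log(k/(6b))$.*
2. *If $d=2$, $b=1/2$ and $B=M^2$, some such target requires $R\ge\frac12\log M$.*

*Proof.* See Appendix C.3. ∎

Thus the vocabulary size matters for exact generation, although it is absent from Corollary 3.3.

**Roadmap.** Lemma B.2 shows that (3.3) limits the ratio of $v_t$ at neighboring states. Lemma B.3 is a sharp entropy inequality for functions with limited ratios. Together they give Theorem 3.2, and the duality in Lemma B.1 turns it into Theorem 3.1. The next two theorems have separate proofs.

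## 4 Velocity Bounds for Mixture Paths

We now ask whether a well-tuned mixture path attains the speed limit. Say that a velocity *follows a mixture path* if
$$p_t=N_{1-\kappa_t}P'\qquad(0\le t\le R)$$
for some law $P'$ and some continuous nondecreasing $\kappa:[0,R]\to[0,1]$ with $\kappa_0=0$. Both $P'$ and $\kappa$ may depend on $P$, and $\kappa_R<1$ represents clipping. The velocity need not be (2.1). For example, it may be kinetic-optimal [19].

**Theorem 4.1 (Mixture Paths Are Exponentially Slower).**

1. *If $P\le B\mu$ and $0<\epsilon<1$, some velocity bounded by $1+\log(B/\epsilon)$ follows a mixture path and has total variation error at most $\epsilon$.*
2. *Let $M=2$, let $\mu$ be uniform, and let $d\ge2^{11J}$ for an integer $J\ge1$. There is a target $P\le2^{12J}\mu$ with the following property. Every velocity that follows a mixture path and has total variation error at most $1/32$ requires $R\ge J/4$.*

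*Proof.* See Appendix D. ∎

**Remark 4.1.** For the target in part 2, Theorem 3.1 reaches the same accuracy with $R=\log J+6$. The target is a mixture of $J$ components, each resolved at a different noise level. A mixture path must visit these levels one after another.

## 5 Distribution Error with a Learned Denoiser

Theorem 3.1 is an existence result. We now construct a bounded velocity from a masked denoiser.

Given revealed tokens $Z^S=z^S$ and an index $i\notin S$, the denoiser returns an estimate $\hat\pi_i$ of $\pi_i=P(Z^i=\cdot\mid Z^S=z^S)$. Set
$$L=2\log\frac e\alpha,\qquad \Delta_i(a)=\Big(1-\frac{\hat\pi_i(a)}{\mu_i(a)}\Big)_+,\qquad \sigma_i=\min\Big\{\frac1L,\ \max_a\Delta_i(a)\Big\}.$$
These quantities are recomputed after every reveal. The idea is to reveal a token quickly when it is unlikely to need changing.

**Sampler.** Draw $X\sim\mu$ and mark all tokens *hidden*. Apply the following rules until time $R$, then output $X$.

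1. Reveal each hidden token $i$ at rate $1/\sigma_i$. If some $\sigma_i=0$, reveal the first such token immediately.
2. On revealing $i$ with $X^i=a$, set $Z^i=a$ with probability $1-\Delta_i(a)$. Otherwise draw $Z^i$ from the law proportional to $(\hat\pi_i-\mu_i)_+$.
3. If $Z^i\ne a$, set $X^i\leftarrow Z^i$ at once with probability $\min\{1,1/(L\Delta_i(a))\}$. Otherwise mark $i$ *pending*.
4. At rate one, each pending token sets $X^i\leftarrow Z^i$ and stops being pending.

The sampler calls the denoiser at most $d$ times. To measure the denoiser's error, draw $Z\sim P$ and reveal all its tokens according to rule 1. Define the excess cross-entropy
$$\mathcal E:=\mathbb E\sum_{\text{reveals}}\mathrm{KL}(\pi_i\|\hat\pi_i).$$
If the denoiser returns the conditionals of a law $\tilde P$, then $\mathcal E=\mathrm{KL}(P\|\tilde P)$.

**Theorem 5.1 (Error of the Sampler).** *For every denoiser and every $R\ge1$, the output law $\hat P$ lies in $\mathcal G_R$, and*
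$$\mathrm{TV}(P,\hat P)\le\sqrt{\mathcal E/2}+100\log\frac e\alpha\,\big(\mathrm{KL}(P\|\mu)+\mathcal E\big)\,e^{-R}.$$

*Proof.* See Appendix E. ∎

With an exact denoiser, a uniform source and $1\le K\le d$, this matches Corollary 3.3 up to an additive $\log\log M+O(1)$.

## 6 Discussion

Corollary 3.3 separates two regimes. When $\mathrm{KL}(P\|\mu)\ll d$, as for a source conditioned on a few global constraints, the factor $d$ in the early stopping bound is avoidable. When the divergence is of order $d$ or more, as one expects for natural text, the clipped mixture path is already minimax optimal up to an additive constant in $R$.

Our results have three limitations. First, they concern the size of the velocity and do not reduce the number of network evaluations. Second, they require a full-support source. From a masked source every token must jump, so the error is at least $1-(1-e^{-R})^d$. Third, Theorem 4.1 covers independent endpoints only. We also leave open whether a denoiser-based sampler can avoid the $\log\log M$ term.

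## 7 Conclusion

The worst-case cost of bounding a factorized velocity is governed by the relative entropy of the target to the source, with exact contraction factor $\eta_R$. Mixture paths can miss this limit exponentially, while adaptive per-token reveal rates nearly attain it.

**Related Work: Error Bounds for Discrete Flows.** Su et al. [21] bound the learning error on a clipped time interval. Wan et al. [22] add the early stopping error $O(d\tau)$ for stopping at time $1-\tau$. Pham et al. [18] obtain the same order for uniform random walk bridges. These works analyze a prescribed path, whereas we optimize over all bounded velocities. Appendix A discusses the origins of our techniques.

# Appendix

## A Related Work

**Costs of Discrete Flows.** Shaul et al. [19] minimize a kinetic energy, and Guo et al. [10] minimize Hamming activity. Thermodynamic speed limits [6, 20] relate duration, activity and entropy production. These are averaged costs. Our constraint applies separately to every token, state and time.

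**Boosting Probabilities by Control.** Bounds of the form $p\mapsto p^{1-\varepsilon}$ appear for biased random walks [1, 12] and tampering attacks [16]. They are the closest precedents for Remark 3.2. In those models a process is exposed step by step, and a controller overrides a random fraction of the steps. An uncontrolled step is seen before the later steps are chosen. In our model the controller never chooses which clock rings, and it does not know which tokens will remain stuck.

**Hypercontractivity.** Differentiating a norm with a moving exponent is Gross's method [9]. Bobkov, Gentil and Ledoux [2] applied it to Hamilton–Jacobi equations. Tensorizing entropy against one-sided increments is standard [3]. The additional ingredient here is the ratio bound in Lemma B.2. It is saturated by the same functions as Lemma B.3, which is why the final exponent is exact.

**Sequential Coupling.** Rule 2 of the sampler is the sequential maximal coupling used by Marton [17] and in speculative decoding [14]. Eldan, Wigderson and Wu [7] simulate a conditioned process by overriding a small fraction of bits while the conditional biases stay small. Our reveal rates use the same observation. It is also known that adaptive unmasking orders preserve the target when the denoiser is exact [13].

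## B Proof of Theorem 3.2

We first relate (3.3) to $\mathcal G_R$, then prove two auxiliary lemmas, and finally combine them.

### B.1 Preliminaries

A *flow* on $[0,R]$ consists of laws $p_t$ and measurable fluxes $j_t(i,a,x)\ge0$, for $a\ne x^i$, such that
$$p_t=p_0+\int_0^t\sum_{i,a,x}j_s(i,a,x)\,(\delta_{x^{i\to a}}-\delta_x)\,ds,\qquad \sum_aj_t(i,a,x)\le p_t(x)\ \text{ a.e.} \tag{B.1}$$
A velocity with token rates at most one gives a flow through $j=up$. Conversely, a flow gives such a velocity through $u=j/p$, with $0/0=0$. Then $p$ is the unique solution of the Kolmogorov equation for $u$.

Hence $\mathcal G_R$ is the set of endpoints of flows started at $\mu$. Mixtures and concatenations of flows are flows.

**Lemma B.1 (Duality).** *The set $\mathcal G_R$ is convex and compact, and $\max_{\nu\in\mathcal G_R}\nu(g)=\mu(Q_Rg)$ for every $g$. For a nonempty product set $A=\prod_iA_i$,*
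$$\max_{\nu\in\mathcal G_R}\nu(A)=\prod_i\big(1-e^{-R}\mu_i(A_i^c)\big). \tag{B.2}$$

*Proof.* The fluxes satisfying (B.1) with $p_0=\mu$ form a closed, bounded, convex subset of $L^2$. This set is weakly compact, and $j\mapsto p_R$ is affine and weakly continuous. The first claim follows.

Let $v_t=Q_tg$. For every admissible velocity and almost every $t$,
$$\frac d{dt}p_t(v_{R-t})=\sum_{x,i}p_t(x)\Big[\sum_{a\ne x^i}u^i_t(a,x)\big(v_{R-t}(x^{i\to a})-v_{R-t}(x)\big)-\big(v_{R-t}^{*i}(x)-v_{R-t}(x)\big)\Big]\le0 .$$
Equality holds if token $i$ moves at rate one to the smallest maximizer of $a\mapsto v_{R-t}(x^{i\to a})$. Integrating gives the second claim.

Finally, substitution in (3.3) shows that $Q_t\mathbf 1_A(x)=\prod_i(1-e^{-t}\mathbf 1\{x^i\notin A_i\})$. This gives (B.2). ∎

### B.2 Auxiliary Lemmas

Write $c(t)=1-e^{-t}$, so that $c'=1-c$.

**Lemma B.2 (Ratio Bound).** *If $g\ge0$ and $v_t=Q_tg$, then $v_t\ge c(t)\,v_t^{*i}$ for all $i$ and $t$.*

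*Proof.* Fix $i$ and define
$$m(t)=\max_{x,y}\big[c(t)v_t(y)-v_t(x)\big],$$
where the maximum is over pairs that agree outside coordinate $i$. Then $m(0)\le0$. As a maximum of finitely many $C^1$ functions, $m$ is locally Lipschitz.

Let $t>0$ be a point of differentiability, and let $(x,y)$ be a maximizing pair. Then $m'(t)$ equals the derivative of the function attached to this pair. Since $c(t)>0$, we have $v(y)=v^{*i}(x)=v^{*i}(y)$. By (3.3),
$$\begin{aligned}m'&=(1-c)v(y)-\big(v(y)-v(x)\big)+\sum_{k\ne i}\Big[c\big(v^{*k}(y)-v(y)\big)-\big(v^{*k}(x)-v(x)\big)\Big]\\&=-m+\sum_{k\ne i}\big[c\,v^{*k}(y)-v^{*k}(x)-m\big].\end{aligned}$$
For $k\ne i$, choose $a$ with $v^{*k}(y)=v(y^{k\to a})$. The states $x^{k\to a}$ and $y^{k\to a}$ agree outside coordinate $i$, so
$$c\,v^{*k}(y)\le v(x^{k\to a})+m\le v^{*k}(x)+m.$$
Therefore $m'\le-m$ almost everywhere, and $m(t)\le e^{-t}m(0)\le0$. ∎

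For $c\in(0,1)$, $q\ge1$ and $\theta\in[0,1]$, define
$$\varphi(\theta)=\theta c^q\log c^q-(1-\theta+\theta c^q)\log(1-\theta+\theta c^q),\qquad \Gamma(c,q)=\frac{\varphi(\alpha)}{\alpha c^{q-1}(1-c)}.$$
The number $\varphi(\theta)$ is the entropy of a function equal to $c^q$ with probability $\theta$ and to $1$ otherwise. In particular, $\Gamma>0$.

**Lemma B.3 (One-Token Inequality).** *For every $i$ and every $w:[M]\to[c,1]$,*
$$\mathrm{Ent}_{\mu_i}(w^q)\le\Gamma(c,q)\,\mu_i\big(w^{q-1}(1-w)\big).$$

*Proof.* Put $F=w^q$. We must show that
$$\mathrm{Ent}_{\mu_i}(F)-\Gamma\,\mu_i\big(F^{1-1/q}-F\big)\le0\qquad\text{on }[c^q,1]^M.$$
Entropy is convex in $F$, and $F^{1-1/q}$ is concave. The left side is therefore convex, so it suffices to check the vertices of the box.

At a vertex, let $\theta=\mu_i(F=c^q)$. The left side equals $\varphi(\theta)-\theta\varphi(\alpha)/\alpha$. Either $\theta=0$ or $\theta\ge\alpha$. Since $\varphi$ is concave and $\varphi(0)=0$, the expression is nonpositive in both cases. ∎

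### B.3 Main Proof of Theorem 3.2

By continuity in the initial condition, we may assume $g>0$. Then $v_t=Q_tg\ge g>0$.

**Step 1: Differentiating the Norm.** For a positive $C^1$ family $v_t$ and a $C^1$ exponent $q(t)$, direct differentiation gives
$$\frac d{dt}\log\|v_t\|_{q(t)}=\frac1{\mu(v^q)}\Big[\frac{q'}{q^2}\mathrm{Ent}_\mu(v^q)+\mu\big(v^{q-1}\partial_tv\big)\Big]. \tag{B.3}$$

**Step 2: Bounding the Entropy.** For a product measure and $F\ge0$, entropy is subadditive [3, Chapter 4]:
$$\mathrm{Ent}_\mu(F)\le\sum_i\mu(\mathrm{Ent}_{\mu_i}F).$$
Here $\mathrm{Ent}_{\mu_i}$ acts on coordinate $i$ with the other coordinates fixed.

On each such line, $v_t^{*i}$ is constant and $v_t/v_t^{*i}\in[c(t),1]$ by Lemma B.2. Apply Lemma B.3 to this ratio, multiply by $(v_t^{*i})^q$, and sum over $i$. For $t>0$ and $q\ge1$, we obtain
$$\mathrm{Ent}_\mu(v^q)\le\Gamma(c(t),q)\sum_i\mu\big(v^{q-1}(v^{*i}-v)\big)=\Gamma(c(t),q)\,\mu\big(v^{q-1}\partial_tv\big). \tag{B.4}$$

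**Step 3: Choosing the Exponent.** On $[0,R]\times[1,\infty)$, let
$$\Psi(t,q)=\frac1q\log\big(1-\alpha+\alpha c(t)^q\big).$$
This is the logarithm of the $L^q$ norm of a nonconstant two-valued function. It is continuous, strictly increasing in each variable, and tends to $0$ as $q\to\infty$.

Hence the equation $\Psi(t,q(t))=\Psi(R,1)=\log(1-\alpha e^{-R})$ has a unique solution $q(t)\ge1$, which is continuous in $t$. Its endpoint values are
$$q(0)=1/\eta_R,\qquad q(R)=1.$$
For $t>0$, writing $D=1-\alpha+\alpha c^q$, we have
$$\partial_t\Psi=\frac{\alpha c^{q-1}(1-c)}D,\qquad \partial_q\Psi=\frac{\varphi(\alpha)}{q^2D}.$$
By the implicit function theorem, $q'=-q^2/\Gamma(c(t),q)$ on $(0,R)$.

**Step 4: Conclusion.** With this exponent, (B.4) shows that (B.3) is nonnegative. Therefore $\|v_R\|_1\ge\|v_0\|_{1/\eta_R}$. ∎

## C Proofs of the Remaining Results in Section 3

### C.1 Proof of Theorem 3.1

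Write $\eta=\eta_R\in(0,1)$. The function $s\mapsto-\log(1-\alpha s)$ is convex and vanishes at zero, so $\eta\le e^{-R}$.

**Step 1: Domination.** Let $\lambda=P^{1-\eta}\mu^\eta$. For $g\ge0$, Hölder's inequality, Theorem 3.2 and Lemma B.1 give
$$\lambda(g)=\sum_xP(x)^{1-\eta}\big(\mu(x)g(x)^{1/\eta}\big)^\eta\le\|g\|_{1/\eta}\le\max_{\nu\in\mathcal G_R}\nu(g).$$
Let $g$ range over the probability simplex on $\mathcal S$. The minimax theorem for a bilinear function on compact convex sets yields
$$\max_{\nu\in\mathcal G_R}\min_g\,(\nu-\lambda)(g)=\min_g\max_{\nu\in\mathcal G_R}\,(\nu-\lambda)(g)\ge0.$$
Any maximizer $\hat P$ satisfies (3.1).

**Step 2: Divergence Bounds.** Put $f=P/\mu$. On the support of $P$, (3.1) reads $\log(P/\hat P)\le\eta\log f$. Averaging under $P$ gives the KL bound. By Jensen's inequality,
$$1-\mathrm{TV}(P,\hat P)=\sum_x\min\{P(x),\hat P(x)\}\ge\mathbb E_P\,e^{-\eta\log_+f}\ge e^{-\eta\,\mathbb E_P\log_+f}.$$

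**Step 3: Optimality.** Choose $i$ and $a$ with $\mu_i(a)=\alpha$. Let $A=\{x:x^i\ne a\}$ and $P=\mu(\cdot\mid A)$. Then $\mathrm{KL}(P\|\mu)=\mathbb E_P\log_+f=-\log(1-\alpha)$.

By (B.2), every $\nu\in\mathcal G_R$ satisfies $\nu(A)\le1-\alpha e^{-R}=(1-\alpha)^\eta$. Since $\mathrm{KL}(P\|\nu)\ge-\log\nu(A)$ and $\mathrm{TV}(P,\nu)\ge1-\nu(A)$, neither bound can be improved. ∎

### C.2 Proof of Corollary 3.3

**Upper Bound.** Since $f\log(1/f)\le1/e$, we have $\mathbb E_P\log_+f\le K+1/e\le2K$. Thus (3.2) gives error at most $2Ke^{-R}$. Take the better of this bound and (2.2).

**Lower Bound.** Let $\theta=\lfloor M/2\rfloor/M\in[1/3,1/2]$. For $k\in[d]$, define
$$A^{(k)}=\{x:\ x^i>\lfloor M/2\rfloor\text{ for all }i\le k\}.$$
Then $\mu(A^{(k)})\ge2^{-k}$. Suppose that $\nu\in\mathcal G_R$ has $\nu(A^{(k)})\ge1-\epsilon$. By (B.2),
$$e^{-2\epsilon}\le1-\epsilon\le(1-\theta e^{-R})^k\le\exp(-ke^{-R}/3),\qquad\text{so}\qquad e^R\ge\frac k{6\epsilon}. \tag{C.1}$$
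Take $k=\min\{\lfloor K\rfloor,d\}\ge\frac12\min\{K,d\}$ and $P=\mu(\cdot\mid A^{(k)})$. Its divergence from $\mu$ is at most $k\log2\le K$. ∎

### C.3 Proof of Theorem 3.4

**Step 1: Generating $P-b\mu$.** Let $R_1=\log(1+(\log B)/b)$ and $\delta=e^{-R_1}$. The law $P'=(P-b\mu)/(1-b)$ satisfies $P'\le B\mu/(1-b)$. By (3.1) and $\eta_{R_1}\le\delta$, some $\nu\in\mathcal G_{R_1}$ satisfies
$$\nu\ge\Big(\frac{1-b}B\Big)^{\delta}P'\ge(1-b)P'.$$
The last inequality holds because $\delta\log B=(1-\delta)b\le(1-\delta)\log\frac1{1-b}$. Hence $\nu=(P-b\mu)+b\rho$ for some law $\rho$.

**Step 2: Turning the Remainder into $\mu$.** Put $T=\log(1/\alpha)$. For each state $z$, the following flow takes $\delta_z$ to $\mu$ in time $T$. Independently for each $i$, token $i$ leaves $z^i$ at rate $T^{-1}\log(1/\mu_i(z^i))\le1$. It moves to $a\ne z^i$ with probability proportional to $\mu_i(a)$ and stays there.

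Mix these flows with weights $b\rho(z)$, and give weight $1-b$ to the constant flow at $P'$. The resulting flow takes $\nu$ to $P$. Thus $P\in\mathcal G_{R_1+T}$.

**Step 3: Lower Bounds.** For claim 1, apply (C.1) with $\epsilon=b$ to $P=(1-b)\mu(\cdot\mid A^{(k)})+b\mu$.

For claim 2, let $P=\frac12\delta_{(1,1)}+\frac12\mu$, and consider a flow from $\mu$ to $P$. Let $a(t)$ be the mass of states with exactly one token equal to $1$. The mass at $(1,1)$ grows at rate at most $a(t)$. Also $a'\ge-2a$, so $a(t)\le e^{2(R-t)}a(R)$. Since $a(R)=(M-1)/M^2$,
$$\frac{M^2-1}{2M^2}\le\int_0^Ra(t)\,dt\le\frac{e^{2R}}2\cdot\frac{M-1}{M^2}.$$
Hence $e^{2R}\ge M+1$. ∎

## D Proof of Theorem 4.1

### D.1 Upper Bound

Let $P'=(1-\epsilon)P+\epsilon\mu$. Its density $f$ with respect to $\mu$ lies in $[\epsilon,B]$. The kernel $N_s$ is reversible for $\mu$. At noise level $s=1-\kappa$, the posterior of the clean sequence given $x$ is therefore
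$$\frac{f(z)N_s(x,z)}{\sum_{z'}f(z')N_s(x,z')}\le\frac B\epsilon N_s(x,z).$$
It follows that $\Pr(Z^i\ne x^i\mid x)\le\min\{1,sB/\epsilon\}$.

By (2.1), each token changes at rate at most $\dot\kappa\min\{1/s,B/\epsilon\}$. Choose the schedule so that this bound equals one. The path then reaches $P'$ at time
$$\int_0^1\min\{1/s,B/\epsilon\}\,ds=1+\log(B/\epsilon).\qquad∎$$

### D.2 Lower Bound

Identify the vocabulary with $\{0,1\}$. Then $N_s$ flips each bit independently with probability $s/2$.

**Step 1: The Target.** For $j\in[J]$, let $n_j=32^{J+j}$, and let $C_j$ be the Hamming code of length $n_j-1$. It has minimum distance $3$ and density $1/n_j$, and every nonzero dual codeword has weight $n_j/2$ [15]. Fourier expansion gives, for every word $y$,
$$N_s(y,C_j)=\frac1{n_j}\sum_{w\in C_j^\perp}(-1)^{w\cdot y}(1-s)^{|w|}\le\frac1{n_j}+e^{-sn_j/2}. \tag{D.1}$$

Call the first $2J$ bits the *selector*. Let $e_j$ be the selector with ones exactly at positions $2j-1$ and $2j$. Define two families of sets:

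- $A_j$ consists of the states with selector $e_j$ whose next $n_j-1$ bits lie in $C_j$.
- $U_j$ consists of the states whose selector is within Hamming distance one of $e_j$.

The sets $U_j\supset A_j$ are disjoint. Set
$$P=\frac1J\sum_{j=1}^J\mu(\cdot\mid A_j).$$
Then $P\le2^{2J}n_J\,\mu=2^{12J}\mu$, and $P(A_j)=P(U_j)=1/J$.

**Step 2: A Flux Bound.** A state outside $A_j$ has at most one neighbor in $A_j$, because $\{e_j\}\times C_j$ has minimum distance $3$. If it has such a neighbor, it lies in $U_j$. Every flow therefore satisfies
$$\frac d{dt}p_t(A_j)\le p_t(U_j)\quad\text{a.e.} \tag{D.2}$$

**Step 3: Good Components.** Suppose that the flow follows a mixture path and that $\hat P=p_R$ has $\mathrm{TV}(P,\hat P)\le1/32$. Then $\kappa_R>0$, since $\mathrm{TV}(P,\mu)\ge1-J4^{-J}>1/32$. The identity $N_{1-a}N_{1-a'}=N_{1-aa'}$ gives
$$p_t=N_{s(t)}\hat P,\qquad s(t)=1-\kappa_t/\kappa_R.$$
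The function $s$ is continuous and nonincreasing, and it runs from $1$ to $0$.

Call $j$ *good* if $\sum_{x\in U_j}|P(x)-\hat P(x)|\le1/(8J)$. These sums total at most $1/16$, so at least $J/2$ indices are good. For a good index, $\hat P(A_j)\ge7/(8J)$ and $\hat P(U_j)\le9/(8J)$.

**Step 4: Each Good Component Takes Constant Time.** Let $t_j$ and $t_j'$ be the first times at which $s$ equals $8/n_j$ and $1/(4n_j)$, respectively. Since $8/n_{j+1}=1/(4n_j)$, the intervals $[t_j,t_j']$ have disjoint interiors.

On any of these intervals, $N_{s(t)}$ changes the selector with probability at most
$$Js(t)\le\frac{8J}{32^{J+1}}\le\frac{0.01}J.$$
At $s=8/n_j$, the bound (D.1) is at most $2^{-10}+e^{-4}<0.02$. At $s=1/(4n_j)$, no code bit is flipped with probability at least $7/8$. For good $j$ and $t\in[t_j,t_j']$, we obtain
$$\begin{aligned}J\,p_t(U_j)&\le\tfrac98+0.01\le1.14,\\ J\,p_{t_j}(A_j)&\le\tfrac98\cdot0.02+0.01\le0.04,\\ J\,p_{t_j'}(A_j)&\ge\big(\tfrac78\big)^2-0.01\ge0.75.\end{aligned}$$
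By (D.2), $t_j'-t_j\ge0.71/1.14>1/2$. Summing over the good indices gives $R\ge J/4$. ∎

## E Proof of Theorem 5.1

**Step 1: The Velocity Is Bounded.** If $\sigma_i=0$, then $\hat\pi_i=\mu_i$, and revealing $i$ leaves $X$ unchanged. Merge these immediate reveals with the preceding event or with the initialization. The full state of the sampler is then a finite Markov chain.

A hidden token with value $a$ changes at rate $\min\{\Delta_i(a),1/L\}/\sigma_i\le1$. A pending token changes at rate one. No transition changes two tokens of $X$. The laws and expected fluxes of $X_t$ therefore form a flow, so $\hat P\in\mathcal G_R$.

**Step 2: Change of Measure.** We may assume $\mathcal E<\infty$. Run the sampler to completion. Record the reveal times, the revealed indices, the values $Z^i$, the pending marks and their waiting times. Let $\hat{\mathbb P}$ be the law of this record.

The reveal rates do not depend on hidden values. Hence, at its reveal, $X^i$ has law $\mu_i$ given the preceding record. Rule 2 then gives $Z^i\sim\hat\pi_i$. Given also $Z^i=z$, the token becomes pending with some probability $\psi_i(z)\in[0,1]$, and
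$$\hat\pi_i(\psi_i)=\mu_i\big((\Delta_i-1/L)_+\big). \tag{E.1}$$

Define $\mathbb P$ by drawing each $Z^i$ from $\pi_i$ and keeping all other conditional laws of the record. Equivalently, draw $Z\sim P$ first and reveal it by rule 1. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\hat{\mathbb P})=\mathcal E,\qquad \mathbb E_{\mathbb P}\sum_{\text{reveals}}\mathrm{KL}(\pi_i\|\mu_i)=\mathrm{KL}(P\|\mu).$$

Let $\mathcal U$ be the event that some token is hidden or pending at time $R$. Outside $\mathcal U$, the sampler outputs $Z$. By Pinsker's inequality, every set $A$ satisfies
$$\hat P(A)\ge\hat{\mathbb P}(Z\in A,\ \mathcal U^c)\ge P(A)-\mathbb P(\mathcal U)-\sqrt{\mathcal E/2}. \tag{E.2}$$
It remains to bound $\mathbb P(\mathcal U)$. All expectations below are under $\mathbb P$.

**Step 3: The Cost of a Reveal.** Put
$$k_i=\mathrm{KL}(\pi_i\|\mu_i)+\mathrm{KL}(\pi_i\|\hat\pi_i),\qquad W=\mathbb E\sum_{\text{reveals}}k_i=\mathrm{KL}(P\|\mu)+\mathcal E.$$
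Let $h^2(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$, so that $h^2(p,p')\le\mathrm{KL}(p\|p')$. Using $(1-r)_+\le2|1-\sqrt r|$ and the triangle inequality for $h$, we get
$$\alpha\sigma_i^2\le\mu_i(\Delta_i^2)\le4h^2(\hat\pi_i,\mu_i)\le8k_i. \tag{E.3}$$

**Step 4: Few Tokens Become Pending.** Since $(\Delta-1/L)_+\le L\Delta^2/4$, (E.1) and (E.3) give $\hat\pi_i(\psi_i)\le2Lk_i$. The pointwise inequality $\pi_i\le2\hat\pi_i+2(\sqrt{\pi_i}-\sqrt{\hat\pi_i})^2$ and the bound $L\ge2$ then give
$$\pi_i(\psi_i)\le(4L+2)k_i\le5Lk_i.$$
Let $m(t)$ be the expected number of pending tokens at time $t$. Summing over reveals shows that $m(t)\le5LW$ for all $t$.

**Step 5: Few Tokens Stay Hidden.** Let $n(t)$ be the expected number of hidden tokens. Token $i$ is revealed at rate $1/\sigma_i$, so
$$n'(t)\le-\mathbb E\sum_{i\text{ hidden}}\frac1{\sigma_i}\le-Ln(t). \tag{E.4}$$
The same rates and (E.3) give
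$$\mathbb E\int_0^\infty\sum_{i\text{ hidden}}\sigma_i\,dt=\mathbb E\sum_{\text{reveals}}\sigma_i^2\le\frac{8W}\alpha.$$
Since $2t-t^2/\sigma\le\sigma$, the first inequality in (E.4) implies
$$\big(t^2n(t)\big)'\le\mathbb E\sum_{i\text{ hidden}}\sigma_i.$$
Integrating up to time $1/L$ gives $n(1/L)\le8L^2W/\alpha$, a bound that does not involve $d$.

Now apply (E.4) on $[1/L,1]$. Using $e^{-L/2}=\alpha/e$ and $Le^{-L/2}\le2/e$, we obtain
$$n(1)\le\frac{8L^2W}\alpha e^{1-L}=8L^2We^{-L/2}\le6LW.$$

**Step 6: Conclusion.** Each reveal creates at most one pending token, and pending tokens finish at rate one. Hence $m'\le-m-n'$. With (E.4) and $L\ge2$, this gives
$$(m+2n)'\le-m+n'\le-(m+2n).$$
For $R\ge1$, it follows that
$$\mathbb P(\mathcal U)\le m(R)+2n(R)\le17LW e^{1-R}\le100\log\frac e\alpha\;We^{-R}.$$
Substituting in (E.2) proves the theorem. ∎
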